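\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\MSO}{\mathsf{MSO}}
\newcommand{\BSR}{\exists^*\forall^*\mathsf{SL}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\alloc}{\mathsf{alloc}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Betw}{\mathsf{Betw}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Syn}{\mathsf{Syn}}
\newcommand{\opp}{\mathrm{pp}}
\newcommand{\oll}{\mathrm{ll}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\wand}{\mathrel{-\!\!*}}

\begin{document}

\title{A Decidability Dichotomy for Bernays-Sch\"onfinkel-Ramsey
Separation Logic with Order and Difference Constraints on Heaps of
Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
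The $\exists^*\forall^*$ fragment of Separation Logic is undecidable with linear integer arithmetic. Reynolds, Iosif and Serban asked whether weaker arithmetics, such as difference bounds, restore decidability. We study sentences whose universal clauses range over the locations in use, have a condition on pointers and Boolean tags as premise, and have as conclusion a constraint built from a language $\Gamma$ by conjunction and projection. We classify \emph{every} $\Gamma$ that consists of Boolean combinations of difference bounds and contains $<$. For integer data there are exactly three obstructions to decidability: expressing the successor relation or, on order types, expressing betweenness or a functional dependency that we call a ladder. Each makes satisfiability undecidable with one pointer field. Without them it is decidable on heaps of bounded treewidth, even with monadic second-order premises. For integer locations the same holds with the first two obstructions alone. For finite $\Gamma$, both criteria are decidable.
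\end{abstract}

\section{Introduction}\label{sec:intro}

Separation Logic ($\SL$) describes the memory of programs that manipulate pointers. The invariants of such programs often relate the shape of the heap to the integers stored in it, and they do so by universal quantification. Writing $\val(y)$ for the integer in the cell $y$, consider:
\[\begin{array}{lcl}
\forall y,z \,.~ y.\mathit{next}\approx z &\Rightarrow& \val(y)<\val(z)\\
\forall y,z \,.~ y\not\approx z\wedge\mathit{leaf}(y)\wedge\mathit{leaf}(z) &\Rightarrow& \val(y)\neq\val(z)\\
\forall y,l,r \,.~ y.\mathit{left}\approx l\wedge y.\mathit{right}\approx r &\Rightarrow& \val(y)=\min(\val(l),\val(r))\\
\forall y,y',z,z' \,.~ y.\mathit{next}\approx y'\wedge z.\mathit{next}\approx z' &\Rightarrow& \val(y)\neq\val(z)\vee\val(y')=\val(z')
\end{array}\]
The first clause describes a sorted list, and the next two a tournament tree with distinct leaves. The last says that each value determines the following one. In each case a premise about the shape implies a constraint on integers.

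Such clauses belong to the Bernays-Sch\"onfinkel-Ramsey fragment of $\SL$, given by the prefix $\exists^*\forall^*$. Reynolds, Iosif and Serban \cite{RIS} proved this fragment undecidable with linear arithmetic on locations or on data. They asked which subsets of arithmetic recover decidability, and singled out difference bounds. The answer depends on which Boolean combinations of bounds may be used. We shall see that the constraints in the first three clauses can be combined under any premises, on lists and on trees, whereas the fourth constraint together with $<$ gives undecidability.

The aim of this paper is to find the exact boundary. Let $\Gamma$ be any set of Boolean combinations of difference bounds that contains $<$. We allow conclusions built from $\Gamma$ by conjunction and projection. Universal variables range over the locations in use, and cells carry a Boolean tag. Our contributions are as follows.
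\begin{enumerate}
\item For integer \emph{data}, satisfiability is undecidable with one pointer field if $\Gamma$ expresses the successor relation, or if its order types express betweenness or a \emph{ladder} (Definition~\ref{def:ladder}), a generalization of the fourth constraint above. In all other cases it is decidable on heaps of bounded treewidth, with arbitrary monadic second-order (MSO) premises (Theorem~\ref{thm:data}). This covers all heaps with one pointer field.
\item For integer \emph{locations} the same dichotomy holds, with successor and betweenness as the only obstructions (Theorem~\ref{thm:loc}).
\item An algorithm determines on which side a finite $\Gamma$ lies (Theorem~\ref{thm:meta}).
\end{enumerate}
The difficulty on the decidable side is that a clause may relate every cell to every other cell. The resulting system of constraints then has unbounded treewidth, even on a list. The main step (Lemma~\ref{lem:cut}) shows, for Horn-like languages without ladders, that such a system can force only boundedly many values to be shared by a subtree and its complement.

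\medskip\noindent\textbf{Related Work.}
The equality-only fragment was claimed in \cite{RIS} to be \textsc{PSPACE}-complete for any number of pointer fields. Echenim, Iosif and Peltier showed that it is undecidable with two fields \cite{EIP1} and \textsc{PSPACE}-complete with one \cite{EIP2}. Some restriction on shapes is therefore needed, and bounded treewidth covers the usual inductive data structures \cite{IRS}. Horbach, Voigt and Weidenbach \cite{HVW} strengthened the undecidability result for linear arithmetic.

The array property fragment \cite{BMS} and the syntactic decidable fragment of \textsc{Strand} \cite{MPQ} allow rich data constraints, but restrict the structural relations between universal variables. In particular, these variables cannot be required to be adjacent. Rigidly guarded logics \cite{CLP} compare data only at positions that determine one another. We leave the premises unrestricted and classify the data constraints. We know of no earlier classification of this kind. Propagating equalities along two sequences is a familiar source of undecidability for data words \cite{NSV}.

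Our algebraic tools come from the classification of temporal constraint satisfaction problems by Bodirsky and K\'ara \cite{BK}. We use one of their theorems, and Lemma~\ref{lem:free} adapts their free sets. Lemma~\ref{lem:stretch} is an easy case, proved here directly, of the analysis of discrete temporal constraints in \cite{BMM} (see also \cite{Pie}). Deciding a logic by defining the solvability of constraints in MSO is an idea of Carapelle, Kartzow and Lohrey \cite{CKL}. MSO-definable constraint problems are studied in \cite{BKR}.

\section{Preliminaries}

We follow the semantics of \cite{RIS}. A heap is a finite partial map from $\mathsf{Loc}$ to $\mathsf{Data}$ that is undefined on $\nil$. The formula $y\mapsto t$ describes a single cell, and $\varphi*\psi$ a disjoint union. The formula $\varphi\wand\psi$ holds if every disjoint extension by a model of $\varphi$ satisfies $\psi$. We write $y\hookrightarrow t$ for $y\mapsto t*\top$, and $\alloc(y)$ for $y\not\approx\nil\wedge(y\mapsto t\wand\bot)$, with any term $t$. For $k\geq1$ we consider two settings.
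\begin{itemize}
\item \emph{Integer data:} $\mathsf{Loc}$ is an infinite uninterpreted set $U$, and $\mathsf{Data}=U^k\times\mathsf{Bool}\times\Z$. For an allocated $y$, $\val(y)$ is its integer field.
\item \emph{Integer locations:} $\mathsf{Loc}=\Z$ and $\mathsf{Data}=\Z^k\times\mathsf{Bool}$. Here $\val(y)=y$.
\end{itemize}
A \emph{state} is a heap with values for some location variables $\bar x$ and, in the first setting, some integer variables $\bar e$. We let $\val(e)$ be the value of $e$. A location is \emph{in use} if it is allocated, pointed to, or named by $\bar x$ or $\nil$.

The \emph{skeleton} of a state is the finite structure, taken up to isomorphism, whose elements are the locations in use and the variables $\bar e$. It records the pointer fields, the tags and the names. A state thus amounts to a skeleton and an integer valuation $\val$, which is arbitrary for integer data and injective for integer locations. The treewidth of a state is that of its skeleton. It is at most $2$ if $k=1$.

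\medskip\noindent\textbf{Constraint Languages.}
A \emph{difference relation} is a subset of $\Z^r$ defined by a Boolean combination of bounds $u-v\leq c$, with $c\in\Z$. Throughout the paper, $\Gamma$ is a set of difference relations that contains $<$. A formula over a set of relations is \emph{primitive positive} if it is built from these relations and equality using $\wedge$ and $\exists$. The set \emph{expresses} the relations defined by such formulae. We let $\Succ=\{(u,u+1)\mid u\in\Z\}$. An \emph{instance} is a finite set of constraints $R(v_1,\ldots,v_r)$, and a \emph{solution} is an assignment satisfying all of them.

\medskip\noindent\textbf{The Fragment $\BSR(\Gamma)$.}
A \emph{guard} is a Boolean combination of the tests $y\approx z$, $\alloc(y)$, $y.i\approx z$ (the $i$-th pointer of the cell $y$ is $z$) and $\mathsf{tag}(y)$. A \emph{clause} has the form
\[\forall\bar y~.~\gamma(\bar x,\bar y)\Rightarrow\rho(\val(z_1),\ldots,\val(z_r))\]
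where $\gamma$ is a guard, $\rho$ is primitive positive over $\Gamma$, and each $z_i$ is among $\bar x,\bar y,\bar e$. The variables $\bar y$ range over the locations in use, subject to all $\val(z_i)$ being defined. An unsatisfiable $\rho$ with $r=0$ gives a pure shape axiom. A sentence of $\BSR(\Gamma)$ is a conjunction of clauses preceded by $\exists\bar x\exists\bar e$. Relations of $\Gamma$ are given in the input by their definitions.

These are $\exists^*\forall^*$ sentences of $\SL$ with linear arithmetic. Indeed, being in use and reading a value are existential conditions in a premise, and $\rho$ has a quantifier-free equivalent. The test $y.i\approx z$ can be written both as $\exists\bar t\,.\,y\hookrightarrow\bar t\wedge t_i\approx z$ and as $\alloc(y)\wedge\forall\bar t\,.\,(y\hookrightarrow\bar t\Rightarrow t_i\approx z)$, and similarly for tags.

Our decidability results hold for a larger logic, $\MSO(\Gamma)$. Its sentences may also begin with existential set quantifiers $\exists\bar X$, and its guards are arbitrary MSO formulae $\gamma(\bar x,\bar y,\bar X)$ over the skeleton.

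\medskip\noindent\textbf{Order Relations.}
An \emph{order relation} is a subset of $\Q^r$ defined by a Boolean combination of atoms $u<v$. Membership in it depends only on the order type of a tuple. An example is
\[\Betw=\{(u,v,w)\mid u<v<w\ \vee\ w<v<u\}.\]
For a difference relation $R$, let $R^\circ$ be the set of rational tuples that have the order type of some tuple of $R$. We put $\Gamma^\circ=\{R^\circ\mid R\in\Gamma\}$.

Let $s,t:V\to\Q$ be assignments, with $V$ finite, and let $\theta\in\Q$. Call $v$ \emph{low} if $s(v)\leq\theta$, and \emph{high} otherwise. We define three assignments, up to order type.
\begin{itemize}
\item $\lex(s,t)$ orders $V$ by $s$ and breaks ties by $t$.
\item $\opp_\theta(s,t)$ puts the low variables below the high ones. It orders the former by $s$ and the latter by $t$.
\item $\oll_\theta(s,t)$ puts the low variables below the high ones. It orders the former by $\lex(s,t)$ and the latter by $\lex(t,s)$.
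\end{itemize}
A relation is \emph{$\opp$-closed} if it is closed under all $\opp_\theta$, and \emph{$\oll$-closed} if it is closed under all $\oll_\theta$. Taking $\theta$ large shows that $\oll$-closed relations are closed under $\lex$. The operations commute with restriction to a subset of $V$, so closure passes from a set of relations to everything it expresses. The \emph{mirror image} of a relation is obtained by negating all its tuples.

\begin{theorem}[Bodirsky and K\'ara \cite{BK}, see the proof of their Theorem~50]\label{thm:bk}
Let $\Delta$ be a set of order relations that contains $<$ and does not express $\Betw$. Then $\Delta$ or its mirror image is $\opp$-closed or $\oll$-closed.
\end{theorem}
The converse also holds: for $\theta=1$, both operations send $(1,2,3)$ and $(3,2,1)$ to the order type of $(1,3,2)\notin\Betw$. The third obstruction is the following.

\begin{definition}\label{def:ladder}
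An order relation $S\subseteq\Q^d\times\Q^d$, with $d\geq2$, is an \emph{ascending ladder} if:
\begin{enumerate}
\item[(L1)] $S(\bar x,\bar y)$ and $x_1=y_1,\ldots,x_{d-1}=y_{d-1}$ imply $x_d=y_d$, and
\item[(L2)] $S$ contains $(a,a)$, $(a,b)$ and $(b,a)$ whenever $a_1<\dots<a_d<b_1<\dots<b_d$.
\end{enumerate}
Its mirror image is a \emph{descending ladder}. A \emph{ladder} is a relation of either kind.
\end{definition}

\section{Decidability and Undecidability Results}

We first show that distances between integers are irrelevant unless $\Succ$ is expressible. We then prove undecidability for the three obstructions by a single reduction, and decide the remaining cases.

\subsection{Elimination of Distances}

\begin{lemma}\label{lem:stretch}
Suppose that $\Gamma$ does not express $\Succ$. Let $I$ be an instance over $\Gamma\cup\{=\}$, and let $I^\circ$ result from replacing each $R$ by $R^\circ$. Then the integer solutions of $I$ and the rational solutions of $I^\circ$ have the same order types.
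\end{lemma}
\begin{proof}
Every solution of $I$ is a solution of $I^\circ$. For the converse, let $q\geq1$ bound the absolute values of the constants defining the relations of $I$. Call an integer tuple \emph{sparse} if its distinct entries differ by more than $q$. Sparse tuples of the same order type belong to the same relations of $I$. So it suffices to show that, for each such relation $R$, every $t\in R$ has the order type of a sparse tuple of $R$.

Take a variable $z_n$ for each integer $n$ from $\min t$ to $\max t$. Consider the constraints $z_n<z_{n+1}$ and $R(z_{t_1},\ldots,z_{t_r})$. They are solved by $z_n=n$ and by its translates. Let $\min t\leq a<\max t$. Some solution has $z_{a+1}-z_a\geq2$, since otherwise the projection on $(z_a,z_{a+1})$ would be $\Succ$. This solution gives a tuple of $R$ with the order type of $t$, in which no gap is smaller and a chosen gap is larger. Repeating this step gives a sparse tuple. \qed
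\end{proof}

For a fixed skeleton and fixed sets $\bar X$, the clauses of a sentence amount to an instance, with extra variables for the quantifiers in the conclusions. Hence, if $\Gamma$ does not express $\Succ$, we may read the conclusions over $\Gamma^\circ$ and look for a rational valuation. This applies in both settings, since injectivity depends only on the order type.

\subsection{The Undecidable Cases}

We represent a counter by the difference between the lengths of two sequences. The next definition gives what is needed to compare these lengths.

\begin{definition}
A \emph{clock} for a set of relations over $D\in\{\Z,\Q\}$ consists of expressible relations $\Init$, $\prec$, $\Syn$ between tuples in $D^d$, an arbitrary binary relation $\sim$ on $D^d$, and tuples $\beta^i_n\in D^d$, for $i\in\{0,1,2\}$ and $n\geq0$, such that:
\begin{enumerate}
\item[(a)] $\Init(\beta^0_0,\beta^1_0,\beta^2_0)$ holds, $\beta^i_n\prec\beta^j_m$ for $n<m$, and $\Syn(\beta^i_n,\beta^i_{n+1},\beta^j_m,\beta^j_{m+1})$ for all $i,j,n,m$;
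\item[(b)] $\prec$ is transitive, and $b\prec c$ implies $c\not\sim b$;
\item[(c)] $\Init(b^0,b^1,b^2)$ implies $b^i\sim b^j$ for all $i,j$, and $\Syn(b,b',c,c')\wedge b\sim c$ implies $b'\sim c'$.
\end{enumerate}
The clock is \emph{injective} if all entries of all the $\beta^i_n$ are distinct.
\end{definition}

\begin{lemma}\label{lem:clock}
If $\Gamma$ expresses $\Succ$, it has an injective clock. If $\Gamma^\circ$ expresses $\Betw$, it has an injective clock. If $\Gamma^\circ$ expresses a ladder, it has a clock.
\end{lemma}
\begin{proof}
\emph{Successor.} Take $d=1$ and $\beta^i_n=6n+i$. Let $\Init$ be $b^1=b^0+1\wedge b^2=b^0+2$, and let $\Syn$ be $b'=b+6\wedge c'=c+6$. Let $b\prec c$ mean $b+3\leq c$, and let $b\sim c$ mean $|b-c|\leq2$. Conditions (a)--(c) are immediate.

\emph{Betweenness.} The formula
\[O(x,y,u,v)\equiv\exists p,q\,.\,\Betw(x,y,p)\wedge\Betw(y,p,q)\wedge\Betw(u,v,p)\wedge\Betw(v,p,q)\]
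is equivalent to $(x<y\wedge u<v)\vee(x>y\wedge u>v)$. Take $d=2$ and $\beta^i_n=(6n+i,\,6n+3+i)$. Let $b\sim c$ mean $b_1<c_2$, and let $\Init$ be $\bigwedge_{i,j}b^i\sim b^j$. Let $b\prec c$ mean $b_1<b_2<c_1<c_2$, and let $\Syn$ be $O(b_1,c_2,b'_1,c'_2)$. A first entry of some $\beta^i_n$ never equals a second entry, and adding $6$ to both preserves their order. This gives the condition on $\Syn$ in (a). The other conditions are immediate.

\emph{Ladder.} Let $S\subseteq\Q^d\times\Q^d$ be an ascending ladder. Take $\beta^i_n=(nd+1,\ldots,nd+d)$. Let $\sim$ be equality, let $\Init$ be $b^0=b^1=b^2$, and let $b\prec c$ mean $b_1<c_1$. Put
\[\Syn\equiv\bigwedge_{l=1}^d S(W_l(b,b'),W_l(c,c')),\qquad W_l(b,b')=(b_{l+1},\ldots,b_d,b'_1,\ldots,b'_l).\]
The increasing tuples $W_l(\beta^i_n,\beta^i_{n+1})$ and $W_l(\beta^j_m,\beta^j_{m+1})$ are equal, or one lies entirely below the other. So (L2) gives (a). If $b=c$, then (L1) gives $b'_l=c'_l$ by induction on $l$, which proves (c). Condition (b) is clear. For a descending ladder, take the mirror image of this construction. \qed
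\end{proof}

\begin{lemma}\label{lem:undec}
Let $k=1$. Satisfiability of $\BSR(\Gamma)$ is undecidable in both settings if $\Gamma$ expresses $\Succ$ or $\Gamma^\circ$ expresses $\Betw$. It is undecidable for integer data if $\Gamma^\circ$ expresses a ladder.
\end{lemma}
\begin{proof}
If $\Gamma$ expresses $\Succ$ we work over $\Z$. Otherwise Lemma~\ref{lem:stretch} lets us work with $\Gamma^\circ$ over $\Q$. Take a clock from Lemma~\ref{lem:clock}, injective in the case of integer locations.

\begin{fact}\label{fact:chain}
Let $(b^i_n)_n$, for $i=0,1,2$, be finite or infinite sequences. Suppose that $\Init(b^0_0,b^1_0,b^2_0)$ holds, and that $b^i_n\prec b^i_{n+1}$ and $\Syn(b^i_n,b^i_{n+1},b^j_m,b^j_{m+1})$ hold whenever these terms exist. Then $b^i_n\prec b^j_m$ implies $n<m$.
\end{fact}
Indeed, suppose $n\geq m$. Then $b^i_m$ exists, and $b^j_m\sim b^i_m$ by (c) and induction. Transitivity gives $b^i_m\prec b^j_m$, which contradicts (b).

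We reduce from the halting problem for two-counter machines \cite{Min}. A transition has a source state, a target state, tests of the form $c_i=0$ or $c_i>0$, and increments $\delta_1,\delta_2\in\{-1,0,1\}$. It tests $c_i>0$ whenever $\delta_i=-1$. The question is whether a state $q_f$ is reachable from $q_0$ with both counters initially zero.

Number the transitions $2,\ldots,J$. Each one has \emph{advances} $\lambda_0=2$, $\lambda_1=2+\delta_1$ and $\lambda_2=2+\delta_2$. Add a start transition with number $1$, no source, target $q_0$, and all advances $1$. Let $L=\max(9d,J+4)$. A \emph{record} of transition $j$ is a pointer path of $L$ cells whose tags spell $110^j10^{L-3-j}$. The values of its first $9d$ cells are read as tuples $z^i_l$, for $0\leq i\leq2$ and $1\leq l\leq3$. Only the tuples with $l\leq\lambda_i$ are used.

A \emph{link} is a pair of consecutive records, the second of which is not a start record. In a link, $z^i_1,\ldots,z^i_{\lambda_i}$ refer to the second record, and $z^i_0$ is the last used tuple with superscript $i$ in the first. The \emph{steps} of the link are the pairs $(z^i_l,z^i_{l+1})$ with $0\leq l<\lambda_i$. Our sentence says that there is a location $x$ such that:
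\begin{enumerate}
\item $x$ is allocated, and so is every location that is pointed to;
\item the $L$ cells beginning at $x$ form a start record with $\Init(z^0_1,z^1_1,z^2_1)$;
\item the $L$ cells after a record with target $q\neq q_f$ form a record with source $q$;
\item every step $(b,b')$ of every link satisfies $b\prec b'$;
\item any two steps $(b,b')$ and $(c,c')$, of the same link or of different links, satisfy $\Syn(b,b',c,c')$;
\item a link satisfies $z^0_0\prec z^i_0$ if its second transition tests $c_i>0$, and $z^i_0\prec z^0_1$ if that transition tests $c_i=0$.
\end{enumerate}
Each item is a finite conjunction of clauses whose variables form at most two paths of bounded length. Items 2 and 3 need no existential quantifier, because item 1 guarantees that the paths exist.

Given a halting run, lay out its records in a list whose last cell points to itself. The factor $11$ occurs only at the beginnings of these records, so there are no other records. Fill the used tuples with superscript $i$ by $\beta^i_0,\beta^i_1,\ldots$ in order, and give fresh values to the remaining elements. This valuation is injective if the clock is. In each link we have $z^0_0=\beta^0_n$ and $z^i_0=\beta^i_{n+c_i}$ for some $n$, where $c_1,c_2$ are the current counter values. So all items hold by (a).

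Conversely, take a model. By items 1--3, the path from $x$ begins with a sequence of records that is infinite or ends on reaching $q_f$. Their used tuples form three sequences $(b^i_n)_n$ as in Fact~\ref{fact:chain}. Suppose that there are infinitely many records. The heap is finite, so some record repeats, and $b^0_n=b^0_m$ for some $n<m$. Then $b^0_m\prec b^0_m$, contradicting Fact~\ref{fact:chain}. Hence $q_f$ is reached.

In each link, $z^0_0=b^0_n$ and $z^i_0=b^i_{n+c_i}$ for some $n$, where $c_i$ is the sum of the earlier increments. By item 6 and Fact~\ref{fact:chain}, a positivity test gives $c_i>0$, and a zero test gives $c_i\leq0$. Decrements come with positivity tests, so $c_i\geq0$ throughout. The records therefore form a halting run. \qed
\end{proof}

\subsection{Integer Locations}\label{sec:loc}

We use two standard facts \cite{CE}. First, MSO formulae over finite labelled binary trees translate effectively into deterministic bottom-up automata, so their satisfiability is decidable. Second, for each $w$, the structures of treewidth at most $w$ are the images of labelled binary trees under a computable MSO interpretation, which represents elements by nodes.

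Suppose that $\Gamma$ does not express $\Succ$, and fix $w$ and a sentence of $\MSO(\Gamma)$. We store the sets $\bar X$ in the labels, translate the guards, and evaluate the conclusions over $\Gamma^\circ$. This yields an MSO sentence $\sigma$ on trees, which says that the tree encodes a skeleton satisfying the clauses with $r=0$. It also yields finitely many pairs $(\gamma_i,R_i)$, where $\gamma_i(\bar v)$ is an MSO formula and $R_i$ is an order relation expressed by $\Gamma^\circ$. A tree $T$ determines the instance
\[I(T)=\{R_i(\bar v)\mid T\models\gamma_i(\bar v)\},\]
whose variables are the nodes of $T$. By Lemma~\ref{lem:stretch}, the sentence has a model of treewidth at most $w$ if and only if $I(T)$ has a solution for some $T\models\sigma$. For integer locations the solution must be injective. It remains to express these conditions on $T$ in MSO.

Let $\emptyset\neq F\subseteq X$ be sets of variables of an instance. Call $F$ \emph{free in} $X$ if every constraint that mentions a variable of $F$ has a satisfying assignment with the following property: among the variables of that constraint which lie in $X$, those of least value are exactly those in $F$.

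\begin{lemma}\label{lem:free}
An instance with $\opp$-closed relations has a solution if and only if every nonempty set $X$ of variables has a subset that is free in $X$.
\end{lemma}
\begin{proof}
``$\Rightarrow$'' Take the variables of $X$ on which a solution is least.

``$\Leftarrow$'' Let $X_1$ be the set of all variables. Choose $F_n$ free in $X_n$ and put $X_{n+1}=X_n\setminus F_n$, until nothing is left. Give the value $n$ to the variables of $F_n$. Fix a constraint, and let $W_1,\ldots,W_l$ be the nonempty intersections of its set of variables with $F_1,F_2,\ldots$, in order. For each $j$ it has a satisfying assignment $t_j$ whose minimum on $W_j\cup\dots\cup W_l$ is attained exactly on $W_j$.

We construct satisfying assignments $u_j$ whose $j$ lowest classes of equal values are $W_1<\dots<W_j$. Put $u_1=t_1$ and $u_{j+1}=\opp_\theta(u_j,t_{j+1})$, where $\theta$ is the value of $u_j$ on $W_j$. Then $u_l$ has the order type of our assignment, which therefore satisfies the constraint. \qed
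\end{proof}

The requirement on a constraint in the definition of freeness depends only on its relation, on the repetitions among its arguments, and on their membership in $F$ and $X$. So the condition of Lemma~\ref{lem:free} is expressible in MSO, for an MSO-defined instance over finitely many relations.

For a binary relation $E$ on the variables of an instance $I$, let $I^E$ be obtained by strengthening each constraint: two of its variables must have equal values exactly when they are related by $E$.

\begin{lemma}\label{lem:kernel}
If the relations of $I$ are $\opp$-closed or $\oll$-closed, then those of $I^E$ are $\opp$-closed.
\end{lemma}
\begin{proof}
If $s$ and $t$ identify the same pairs of variables, then $\opp_\theta(s,t)=\oll_\theta(s,t)$, and this assignment identifies the same pairs again. \qed
\end{proof}

\begin{theorem}\label{thm:loc}
Let $\Gamma$ be a set of difference relations containing $<$, and consider integer locations. If $\Gamma$ expresses $\Succ$ or $\Gamma^\circ$ expresses $\Betw$, then satisfiability of $\BSR(\Gamma)$ is undecidable for $k=1$. Otherwise one can decide, given $k$, $w$ and a sentence of $\MSO(\Gamma)$, whether it has a model of treewidth at most $w$.
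\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:undec}. For the second, Theorem~\ref{thm:bk} lets us assume, after passing to mirror images if necessary, that the $R_i$ are all $\opp$-closed or all $\oll$-closed. A finite check on order types finds which case holds. Let $E$ be the identity. The injective solutions of $I(T)$ are the solutions of $I(T)^E$ together with the constraints $u\neq v$ for distinct nodes $u,v$. This instance is MSO-defined. It is $\opp$-closed by Lemma~\ref{lem:kernel} and because $\neq$ is $\opp$-closed. We conjoin $\sigma$ with the condition of Lemma~\ref{lem:free}, and test satisfiability on trees. \qed
\end{proof}

\subsection{Integer Data}

For integer data, the skeleton does not tell us which values are equal, and MSO cannot quantify over an arbitrary equivalence relation $E$. We show that, without ladders, $E$ can be chosen so that a bounded number of sets describe it. We need a combinatorial lemma. An \emph{initial segment} of a finite set of numbers consists of its $l$ least elements, for some $l\geq0$.

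\begin{lemma}\label{lem:comb}
From $C$ and $r$ one can compute $N$ with the following property. Suppose that each $m\in[1,N]$ is given one of $C$ colours and a set $\pi(m)\subseteq[1,m-1]$ of size at most $r$. Then there are $n<m$ of the same colour such that $\pi(m)\cap[1,n]$ is an initial segment of $\pi(n)$.
\end{lemma}
\begin{proof}
If no $N$ works, K\"onig's lemma gives colours and sets for all positive integers, with no such pair. Fix an infinite colour class. Let $P$ be a set of maximal size that is an initial segment of $\pi(n)$ for infinitely many $n$ in this class, and fix one such $n$. By maximality, only finitely many members $m$ of the class have a set $\pi(m)$ that begins with $P$ and continues with an element of $[1,n]$. So some $m>n$ in the class has $\pi(m)\cap[1,n]=P$, a contradiction. Thus $N$ exists, and exhaustive search finds it. \qed
\end{proof}

Let the variables of an instance be partitioned into $X$ and $Y$. A \emph{box} is a set of constraints of the form $\{R(\bar v)\mid\bar v\in A\times B\}$. Here $J$ is a set of argument positions of $R$, $A$ is a set of tuples over $X$ indexed by $J$, and $B$ is a set of tuples over $Y$ indexed by the other positions.

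\begin{lemma}\label{lem:cut}
From $M$ and $r$ one can compute $N$ with the following property. Let $\Delta$ be an $\oll$-closed set of order relations, of arity at most $r$, that expresses no ladder. Let $I$ be an instance over $\Delta$ that is a union of $M$ boxes for a partition $(X,Y)$. If $s$ is a solution of $I$ with the greatest possible number of distinct values, then $|s(X)\cap s(Y)|<N$.
\end{lemma}
\begin{proof}
For a constraint $c=R(\bar v)$, let $a(c)=(a_1<\dots<a_l)$ list the values of $s$ on $\bar v$, and define $g$ by $s(v_i)=a_{g(i)}$. The \emph{type} $\tau$ of $c$ consists of $g$ and a chosen box containing $c$. There are at most $Mr^r$ types. With $J$ taken from this box, define
\[S_\tau(\bar x,\bar y)\equiv R(\bar z)\wedge R(\bar z'),\qquad
(z_i,z'_i)=\begin{cases}(x_{g(i)},y_{g(i)})&\text{if }i\in J,\\ (y_{g(i)},x_{g(i)})&\text{if }i\notin J.\end{cases}\]
This relation is symmetric in $\bar x$ and $\bar y$. It is expressed by $\Delta$, so it is $\oll$-closed. The $X$-part of one constraint of a box and the $Y$-part of another form a constraint of the same box. Therefore
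\begin{equation}\label{eq:mix}
(a(c),a(c'))\in S_\tau\quad\text{for all constraints $c,c'$ of type $\tau$.}
\end{equation}
For $P\subseteq[1,l]$, write $\bar x=_P\bar y$ for $\bigwedge_{i\in P}x_i=y_i$. Let $\cl_\tau(P)$ be the set of $j$ such that $S_\tau(\bar x,\bar y)\wedge\bar x=_P\bar y$ implies $x_j=y_j$. This is a closure operator.

\begin{fact}\label{fact:split}
Let $c$ have type $\tau$, let $a=a(c)$, and let $P=\cl_\tau(P)$. Obtain $a'$ by adding $\varepsilon>0$ to the entries of $a$ outside $P$, where $\varepsilon$ is smaller than all gaps of $a$. Then $(a,a')\in S_\tau$.
\end{fact}
To see this, call $(\bar x,\bar y)\in S_\tau$ \emph{layered} if $\bar x=_P\bar y$ and $\max(x_i,y_i)<\min(x_{i+1},y_{i+1})$ for all $i<l$. By (\ref{eq:mix}), $(a,a)$ is layered. For $j\notin P$, some $t\in S_\tau$ has $\bar x=_P\bar y$ and $x_j\neq y_j$. By symmetry we may assume $x_j<y_j$. Then $t_j=\lex((a,a),t)$ is layered and has $x_j<y_j$.

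Start from $u=(a,a)$ and treat the indices $j\notin P$ in increasing order. At index $j$, replace $u$ by $\oll_\theta(u,t_j)$, where $\theta$ makes exactly the variables with index below $j$ low. The result is layered. It keeps the inequalities $x_i<y_i$ already obtained for $i<j$, since $u$ has priority on low variables. It has $x_j<y_j$, since $t_j$ has priority on high variables. The final $u$ has the order type of $(a,a')$, which proves Fact~\ref{fact:split}.

A \emph{rule} is a triple $(\tau,P,j)$ such that $j\notin P$ and $P$ is minimal with $j\in\cl_\tau(P)$. The set $P$ may be empty. Let $K$ be the least set of values such that, for every rule $(\tau,P,j)$ and constraint $c$ of type $\tau$, if $a(c)_i\in K$ for all $i\in P$, then $a(c)_j\in K$.

\begin{fact}\label{fact:forced}
$s(X)\cap s(Y)\subseteq K$.
\end{fact}
Obtain $s'$ from $s$ by adding a small $\varepsilon>0$ to each variable of $Y$ whose value is outside $K$. For a constraint $c$ of type $\tau$, the set $\{i\mid a(c)_i\in K\}$ is closed under $\cl_\tau$. Apply Fact~\ref{fact:split} to it. The first conjunct of $S_\tau$ then says that $s'$ satisfies $c$. So $s'$ is a solution. If a value outside $K$ occurred on both sides, $s'$ would have more distinct values than $s$. This proves Fact~\ref{fact:forced}.

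\begin{fact}\label{fact:direction}
Either $i<j$ for all rules $(\tau,P,j)$ and all $i\in P$, or $i>j$ for all of them.
\end{fact}
Given a rule and $i\in P$, let $H(x,y,u,v)$ be the projection of $S_\tau\wedge\bar x=_{P\setminus\{i\}}\bar y$ on $(x_i,y_i,x_j,y_j)$. In $H$, $x=y$ implies $u=v$. By minimality, $\cl_\tau(P\setminus\{i\})$ does not contain $j$, and hence does not contain $i$. By (\ref{eq:mix}), Fact~\ref{fact:split} and symmetry, $H$ contains
\[(a_i,a_i,a_j,a_j),\quad(a_i,a_i+\varepsilon,a_j,a_j+\varepsilon),\quad(a_i+\varepsilon,a_i,a_j+\varepsilon,a_j).\]
So, if $i<j$, it contains every tuple in which $x-y$ and $u-v$ have the same sign (possibly zero) and $x,y$ lie below $u,v$. If $i>j$, the same holds with $x,y$ above $u,v$.

Suppose that there are a relation $H$ of the first kind and a relation $H'$ of the second. In $\exists p,q\,.\,H(x,y,p,q)\wedge H'(p,q,u,v)$, again $x=y$ implies $u=v$. Choosing $p,q$ large shows that this formula holds whenever $x-y$ and $u-v$ have the same sign. As a relation between $(x,u)$ and $(y,v)$, it is a ladder. This contradiction proves Fact~\ref{fact:direction}.

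It remains to bound $K$. Assume the first alternative of Fact~\ref{fact:direction}, and list $K$ as $\kappa_1<\kappa_2<\cdots$. For each $m$, choose a rule $(\tau,P,j)$ and a constraint $c_m$ that put $\kappa_m$ into $K$. Colour $m$ by this rule, and let $\pi(m)$ be the set of indices of the values $a(c_m)_i$, for $i\in P$. Then $\pi(m)\subseteq[1,m-1]$. Let $N$ be given by Lemma~\ref{lem:comb} for $C=Mr^{r+1}2^r$ colours, and suppose that $|K|\geq N$.

We obtain $n<m$ with a common rule $(\tau,P,j)$, such that $\pi(m)\cap[1,n]$ is an initial segment of both $\pi(m)$ and $\pi(n)$. Let $P_0$ be the initial segment of $P$ of the same size, and put $P_1=P\setminus P_0$, $a=a(c_n)$ and $b=a(c_m)$. Then $a$ and $b$ agree on $P_0$. On $P_1\cup\{j\}$, all entries of $a$ are at most $\kappa_n$, and all entries of $b$ are greater than $\kappa_n$. By (\ref{eq:mix}), $S_\tau$ contains $(a,a)$, $(a,b)$ and $(b,a)$.

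If $P_1=\emptyset$, the rule forces $\kappa_n=a_j=b_j=\kappa_m$, which is false. Otherwise, project $S_\tau\wedge\bar x=_{P_0}\bar y$ on the indices $P_1\cup\{j\}$, of which $j$ is the last. The result satisfies (L1) because $j\in\cl_\tau(P)$, and (L2) because of the three tuples above. It is an ascending ladder, a contradiction.

Under the second alternative of Fact~\ref{fact:direction}, list $K$ and each $P$ in decreasing order. The same argument gives a descending ladder. Hence $|K|<N$, and Fact~\ref{fact:forced} concludes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:data}
Let $\Gamma$ be a set of difference relations containing $<$, and consider integer data. If $\Gamma$ expresses $\Succ$, or $\Gamma^\circ$ expresses $\Betw$ or a ladder, then satisfiability of $\BSR(\Gamma)$ is undecidable for $k=1$. Otherwise one can decide, given $k$, $w$ and a sentence of $\MSO(\Gamma)$, whether it has a model of treewidth at most $w$.
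\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:undec}. For the second, take $\sigma$ and $I(T)$ from Section~\ref{sec:loc}. As before, we may assume that the $R_i$ are all $\opp$-closed or all $\oll$-closed. Passing to mirror images does not create a ladder. In the $\opp$-closed case, Lemma~\ref{lem:free} expresses the solvability of $I(T)$ in MSO. Consider the $\oll$-closed case.

Let $X$ be the subtree of $T$ rooted at a node $t$, and let $Y$ be its complement. Take a deterministic bottom-up automaton for $\gamma_i$, a set $J$ of argument positions and a state $q$. Let $A$ consist of the placements in $X$ of the arguments in $J$ that lead to $q$ at $t$. Let $B$ consist of the placements in $Y$ of the other arguments that lead from $q$ at $t$ to acceptance. The instance $I(T)$ is the union of the boxes given by these sets $A\times B$. Their number $M$ does not depend on $T$ or $t$. Let $N$ be given by Lemma~\ref{lem:cut}.

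Suppose that $I(T)$ is solvable, and let $s$ be a solution with the most distinct values. The \emph{span} of a value is the least connected subgraph of $T$ containing all nodes with that value. By Lemma~\ref{lem:cut}, each edge lies in fewer than $N$ spans. Hence each node lies in at most $3N$ spans. Order the spans by increasing depth of their top nodes. An earlier span that meets a given span contains the top node of the latter. So a greedy colouring with $3N$ colours makes spans of the same colour node-disjoint.

Record, for each colour, the nodes whose value has a span of that colour, and the edges covered by such spans. An edge is represented by its lower end. This takes $6N$ sets $\bar Z$. Two nodes have the same value if and only if they have the same colour and the path between them is covered by that colour. This condition is an MSO formula. It defines a binary relation $E(\bar Z)$ for every choice of $\bar Z$.

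We conclude that $I(T)$ is solvable if and only if $I(T)^{E(\bar Z)}$ is solvable for some $\bar Z$. We have just shown one direction, and the other holds because $I^E$ strengthens $I$. The instance $I(T)^{E(\bar Z)}$ is MSO-defined over finitely many relations, which are $\opp$-closed by Lemma~\ref{lem:kernel}. By Lemma~\ref{lem:free}, its solvability is expressed by a computable MSO formula $\chi(\bar Z)$. It remains to test whether $\sigma\wedge\exists\bar Z\,.\,\chi$ holds on some tree. \qed
\end{proof}

\section{A Procedure for Classifying Constraint Languages}

Definition~\ref{def:ladder} does not bound the arity of a ladder. The criterion is nevertheless effective, by Ramsey's theorem on the first-order Bernays-Sch\"onfinkel-Ramsey class \cite{Ram}: one can decide whether a universal relational sentence with equality has models of every finite nonzero cardinality.

\begin{theorem}\label{thm:meta}
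Given a finite set $\Gamma$ of difference relations containing $<$, one can decide which alternative holds in Theorem~\ref{thm:loc} and which holds in Theorem~\ref{thm:data}.
\end{theorem}
\begin{proof}
Define sparse tuples as in Lemma~\ref{lem:stretch}, with one bound $q\geq1$ for all of $\Gamma$. If $\Succ$ is not expressible, the proof of that lemma shows that every order type occurring in a relation of $\Gamma$ is realized there by a sparse tuple. Conversely, under this condition every solvable instance has a sparse solution, so $\Succ$ is not expressible. The condition is a sentence of Presburger arithmetic, and so is decidable. By Theorem~\ref{thm:bk} and its converse, expressibility of $\Betw$ is a finite check on order types.

We now decide whether $\Gamma^\circ$ expresses an ascending ladder. Descending ladders are handled by taking mirror images. For a finite nonempty linear order $G$, let $\Lambda$ be the ordered sum $G+\{\star\}+G'$, where $G'$ is a copy of $G$. Write $\lambda^0<\lambda^1$ for the two copies of $\lambda\in\Lambda$ in $\Lambda+\Lambda$. Let $I_G$ be the instance with variables
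\[\Lambda\times(\Lambda+\Lambda)\times(\Lambda+\Lambda)\]
that contains $R(\bar v)$, for $R\in\Gamma^\circ$, whenever all three coordinate projections of $\bar v$ have order types in $R$. Put $p_\lambda=(\lambda,\lambda^0,\lambda^1)$ and $q_\lambda=(\lambda,\lambda^1,\lambda^0)$. A \emph{witness} for $G$ is a solution of $I_G$ with $p_g=q_g$ for all $g\in G$ and $p_\star\neq q_\star$. We claim that no ascending ladder is expressible if and only if every $G$ has a witness.

Suppose that $G$ has no witness. Project the solutions of $I_G$ on the tuples $(p_\lambda)$ and $(q_\lambda)$, for $\lambda\in G+\{\star\}$. This relation satisfies (L1). The three coordinate projections are solutions of $I_G$, and they give (L2). So the relation is an ascending ladder.

Conversely, let $\exists\bar z\,.\,\psi(\bar x,\bar y,\bar z)$ define an ascending ladder, with $\psi$ a conjunction of atoms. Take solutions $s_1,s_2,s_3$ of $\psi$ extending the tuples $(a,a)$, $(a,b)$, $(b,a)$ of (L2). Choose a large $G$ and elements $g_1<\dots<g_{d-1}$ of $G$, far from each other and from both ends. Put $g_d=\star$. The ranges of $s_1,s_2,s_3$ embed, preserving order, into the three factors in such a way that the combined map sends $x_i$ to $p_{g_i}$ and $y_i$ to $q_{g_i}$. This map sends each atom of $\psi$ to a constraint of $I_G$ or to a trivial equality. Composing it with a witness would violate (L1). So $G$ has no witness, and the claim follows.

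A variable of $I_G$ is described by one of finitely many labels and at most three elements of $G$. The order type of an assignment is therefore given by a fixed finite family of relations on $G$, of arity at most six. A computable universal sentence says that $G$ is linearly ordered, that these relations encode a total preorder, and that this preorder is a witness. Ramsey's theorem decides whether this sentence has models of all finite sizes. \qed
\end{proof}

\section{Concrete Constraint Languages}

Call $\Gamma$ \emph{decidable} or \emph{undecidable} according to the alternative that holds in Theorem~\ref{thm:loc} or Theorem~\ref{thm:data}. Two observations help in applying the criteria.

First, if all relations of $\Gamma$ are preserved by $u\mapsto2u$, then $\Gamma$ does not express $\Succ$. Second, a ladder is never $\opp$-closed. In the ascending case, $\opp_\theta((a,a),(a,b))$ with $\theta=a_{d-1}$ violates (L1). In the descending case, where $a_1>\dots>a_d>b_1>\dots>b_d$, the tuple $\opp_\theta((a,b),(a,a))$ with $\theta=b_d$ violates it.

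\begin{corollary}
Let $\Gamma$ be a set of bounds $u-v\leq c$ that contains $u-v\leq-1$. In both settings, $\Gamma$ is decidable if and only if $c\leq0$ for all its bounds.
\end{corollary}
\begin{proof}
If all $c\leq0$, doubling preserves $\Gamma$, and $\Gamma^\circ\subseteq\{<,\leq\}$ is $\opp$-closed. If some $c\geq1$, then the projection of $u_0<\dots<u_c\wedge u_c-u_0\leq c$ on $(u_0,u_1)$ is $\Succ$. \qed
\end{proof}

\begin{corollary}\label{cor:lang}
Each of the following languages over $\Z$ is decidable in both settings:
\begin{enumerate}
\item all disjunctions $u\bowtie_1v_1\vee\dots\vee u\bowtie_nv_n$, with each $\bowtie_i$ among $>$, $\geq$, $\neq$;
\item the mirror images of these;
\item all Horn clauses whose premises are equalities and whose conclusion is either $u<v$, or $u\leq v$ with every variable joined to $u$ or $v$ by a chain of premises.
\end{enumerate}
\end{corollary}
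\begin{proof}
Doubling preserves all these relations. Those of item 1 are $\opp$-closed \cite{BCW}: in $\opp_\theta(s,t)$, a literal true in $s$ survives if $u$ is low, and one true in $t$ survives if $u$ is high. Item 2 is symmetric.

The relations of item 3 are $\oll$-closed, because $\oll$ preserves $<$ and $\leq$, and identifies two variables only if both its arguments do. They are also closed under the operation that orders by $s$ and breaks ties by $t$ at one value only. Indeed, a failed premise or a strict conclusion in $s$ survives this operation. In the remaining case $s$ is constant on the clause, and the result has the order type of $s$ or of $t$ there. Applied to $(a,a)$ and $(a,b)$ at the value $a_d$, this operation violates (L1). So no ladder is expressible. \qed
\end{proof}

The first language expresses $<$, $\leq$, $\neq$ and $u=\min(v,w)$, and so covers the first three examples of Section~\ref{sec:intro}. Adding $\max$ makes it undecidable, since $\min(u,w)<v<\max(u,w)$ defines $\Betw$.

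The third language is an ordered analogue of the connected Horn clauses of \cite{BCP}. It expresses $x=y\Rightarrow y=z$. In contrast, $x=y\Rightarrow u=v$ is a ladder. Together with $<$ it is undecidable for integer data, although it is $\oll$-closed and hence decidable for integer locations.

The boundary for integer data does not follow the complexity of solving single instances. Instances over $\{<,\ x=y\Rightarrow u=v\}$ are solvable in polynomial time \cite{NB}. The relation $x=y<z\vee x=z<y$ has an \textsc{NP}-complete instance problem but is $\opp$-closed \cite{BK}, so together with $<$ it is decidable.

Finally, the constraints in the conclusion of an entailment need not come from $\Gamma$.

\begin{corollary}
Let $\Gamma$ be decidable in the setting considered. Let $\varphi(\bar x,\bar e)$ be a conjunction of $\MSO(\Gamma)$ clauses, preceded by existential set quantifiers. Let $\psi(\bar x,\bar e)$ be a conjunction of clauses with MSO guards whose conclusions are arbitrary Boolean combinations of $<$ and $=$. Given $w$, one can decide whether $\varphi$ entails $\psi$ on all states of treewidth at most $w$.
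\end{corollary}
\begin{proof}
A clause of $\psi$ fails if and only if some locations in use satisfy its guard and the relevant values have a forbidden order type. An order type is a conjunction of atoms $<$ and $=$. So the existential closure of $\varphi\wedge\neg\psi$ is a finite disjunction of $\MSO(\Gamma)$ sentences. \qed
\end{proof}

\section{Conclusions and Future Work}

For every language of difference relations that contains $<$, we have determined whether its constraints can be universally quantified over heaps of bounded treewidth without losing decidability. The answer is the same for $\exists^*\forall^*$ sentences about tagged cells with one pointer and for MSO guards on all heaps of bounded treewidth.

The classification does not cover languages without $<$, octagonal or general linear constraints, or quantification over integer locations that are not in use. The procedures go through MSO and the unestimated bound of Lemma~\ref{lem:comb}, so they give no elementary complexity bound. The exact complexity of the decidable $\exists^*\forall^*$ fragments remains open, as does the design of instantiation procedures for them within SMT solvers.

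\end{document}
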